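# A Proof of the Linear Rate of the Proximal Gradient Algorithm by Reduction to Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the proximal gradient (PG) method for an objective with a smooth strongly convex part and a non-smooth convex part. Vanli, Gürbüzbalaban and Ozdaglar proved that its objective values converge linearly. We obtain their theorem, with a better constant, from one observation: each PG step is an ordinary gradient step on a smooth function that lies below the objective and touches it at the new iterate. The textbook argument for gradient descent then completes the proof. The same observation gives short proofs of the exact worst-case rate of the PG method and of the linear convergence of the proximal incremental aggregated gradient method.

## 1 Introduction

This note concerns the *composite optimization problem*

$$\min_{x\in\mathbb{R}^n} F(x) \triangleq f(x)+r(x), \tag{1}$$

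in which the loss $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and the regularizer $r$ is convex but may be non-smooth or take the value $+\infty$. Given a step size $\eta>0$, the proximal gradient (PG) method generates the points

$$x_{k+1}=\operatorname{prox}_r^\eta\big(x_k-\eta\nabla f(x_k)\big),\qquad \operatorname{prox}_r^\eta(y)\triangleq\arg\min_{x}\Big\{\tfrac12\|x-y\|^2+\eta r(x)\Big\}. \tag{2}$$

Let $x^*$ solve (1). The main theorem of Vanli, Gürbüzbalaban and Ozdaglar [16, Theorem 2.2] states that, for $0<\eta\le 1/L$ and $k\ge1$,

$$F(x_k)-F(x^*)\le\Big(1+\frac{\eta\mu}{4}\Big)^{-k}\big(F(x_0)-F(x^*)\big). \tag{3}$$

Their proof, like that of [5], passes through an error bound for the proximal step. The shortest earlier proofs that we know follow one of three routes, each of which can deliver the better factor $1-\eta\mu$. The first derives a three-point inequality for the proximal gradient step [11, Section 2.2], [2, Chapter 10] and evaluates it at $x_k$ and at $x^*$. The second tests the composite quadratic model at a suitably chosen point between $x_k$ and $x^*$ [12]; see also [8]. The third introduces a proximal version of the Polyak–Łojasiewicz (PL) inequality, which must then be deduced from strong convexity [7]. Each route replaces a step of Polyak's analysis of gradient descent [13] with an estimate designed for composite objectives.

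The exact worst-case factor is $\max\{|1-\eta\mu|,|1-\eta L|\}^2$ for $\eta\le2/L$. Taylor, Hendrickx and Glineur [14, Theorem 3.3] proved this by combining five interpolation inequalities into a sum of squares, separately in two step size regimes. They remarked that they might not have found the simplest proof. The smooth case is revisited in [15]. For $\eta\le 1/L$, Cortild and Ketels [4] recently obtained the exact factor under a weaker PL assumption by differentiating a time-varying envelope.

**Contributions.** We show that no composite estimate is needed. Replacing $r$ by a supporting affine function at the *next* iterate turns the PG step into a gradient step (Lemma 2.1). Polyak's argument then applies unchanged and proves (3) in three lines (Theorem 2.2). There is no error bound, three-point inequality, proximal PL inequality or test point to choose. The proof rests on the same elementary facts about $f$ and $r$ as the short proofs above. It is simpler because $r$ is removed before any computation begins. For the same reason, sharper results follow with little extra work: we prove the exact rate of [14] without multipliers or cases (Theorem 3.1), and the result on aggregated gradients stated in [16] with a better constant (Theorem 3.2).

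The PG rates themselves are known, and the linearization has precedents. That a proximal step is unchanged when the function is linearized at its output is the idea behind aggregation in bundle methods [9]. Bok and Altschuler [3] also pass from smooth to composite guarantees, by transforming algebraic certificates. Their approach covers multi-step methods but requires a verification for each method, whereas ours covers one-step bounds and requires none. Our contribution is the use of the linearization to transfer rates in objective value. We have not found this in the literature, although so elementary an observation may be folklore.

## 2 Convergence Analysis

We work under two assumptions.

- **(A.1)** $f:\mathbb{R}^n\to\mathbb{R}$ is differentiable and $\mu$-strongly convex with $\mu>0$, and its gradient is $L$-Lipschitz.
- **(A.2)** $r:\mathbb{R}^n\to(-\infty,\infty]$ is proper, closed and convex.

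These are the assumptions of [16], without the requirement that $r$ be subdifferentiable throughout its domain. They ensure that $x^*$ exists and is unique. We write $Q\triangleq L/\mu\ge1$, and we take $F(x_0)<\infty$, since (3) is trivial otherwise. Recall that any function $\varphi$ satisfying (A.1) obeys

$$\frac{\mu}{2}\|u\|^2\;\le\;\varphi(x+u)-\varphi(x)-\langle\nabla\varphi(x),u\rangle\;\le\;\frac{L}{2}\|u\|^2\qquad\text{for all }x,u. \tag{4}$$

The optimality condition for the minimization in (2) reads

$$x_{k+1}=x_k-\eta\big(\nabla f(x_k)+h_{k+1}\big)\quad\text{for some } h_{k+1}\in\partial r(x_{k+1}). \tag{5}$$

If $r$ were affine with slope $h_{k+1}$, this would be a gradient step on $F$. The next lemma records what happens when we make it so.

**Lemma 2.1** *Under (A.1)–(A.2), the function*

$$F_k(x)\triangleq f(x)+r(x_{k+1})+\langle h_{k+1},x-x_{k+1}\rangle$$

*satisfies (A.1), and*

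$$F_k\le F,\qquad F_k(x_{k+1})=F(x_{k+1}),\qquad x_{k+1}=x_k-\eta\nabla F_k(x_k).$$

**Proof:** $F_k$ differs from $f$ by an affine function, so it satisfies (A.1). The first relation is the definition of $h_{k+1}\in\partial r(x_{k+1})$, the second follows by substitution, and the third is (5). □

It remains to apply Polyak's argument [13] to $F_k$.

**Theorem 2.2** *Suppose that (A.1)–(A.2) hold and $0<\eta\le1/L$. Then, for every $k\ge1$, the PG iterates satisfy*

$$F(x_k)-F(x^*)\le(1-\eta\mu)^k\big(F(x_0)-F(x^*)\big).$$

*In particular, (3) holds, because $0\le1-\eta\mu\le(1+\eta\mu/4)^{-1}$.*

**Proof:** Let $v=\nabla F_k(x_k)$. Lemma 2.1 and the two sides of (4), applied to $F_k$ at $x_k$, give

$$F(x_{k+1})=F_k(x_k-\eta v)\le F_k(x_k)-\frac{\eta}{2}\|v\|^2, \tag{6}$$

$$F(x^*)\ge F_k(x^*)\ge F_k(x_k)-\frac{1}{2\mu}\|v\|^2. \tag{7}$$

Here (6) uses $\eta L\le1$, and (7) uses $\langle v,u\rangle+\frac\mu2\|u\|^2\ge-\frac1{2\mu}\|v\|^2$. Eliminating $\|v\|^2$, we get

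$$F(x_{k+1})-F(x^*)\le(1-\eta\mu)\big(F_k(x_k)-F(x^*)\big)\le(1-\eta\mu)\big(F(x_k)-F(x^*)\big),$$

and the claim follows by induction. □

This completes the proof of the main theorem of [16]. Since $1-t\le e^{-t}$, it also gives the complexity bound of [16, Corollary 2.3], with $Q$ in place of $5Q$.

**Corollary 2.3** *Under (A.1)–(A.2) and with $\eta=1/L$, the iterate $x_k$ is $\epsilon$-optimal as soon as $k\ge Q\log\big(\frac{F(x_0)-F(x^*)}{\epsilon}\big)$.*

## 3 Applications to the Exact Rate and to Incremental Aggregated Gradients

The reduction does not depend on how the gradient step is analyzed. Suppose that one gradient step of size $\eta$ multiplies the optimality gap of every function satisfying (A.1) by at most $q\in[0,1]$. Then Lemma 2.1 gives

$$F(x_{k+1})=F_k(x_{k+1})\le qF_k(x_k)+(1-q)\min F_k\le qF(x_k)+(1-q)F(x^*), \tag{8}$$

so the PG method has the same factor $q$.

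Our first application is the exact rate of [14]. By (8), only the smooth case needs a proof, and for this we use the classical device of integrating along a gradient flow. We need one textbook inequality [11, Theorem 2.1.12]: if $\varphi$ satisfies (A.1), $u=x-y$ and $w=\nabla\varphi(x)-\nabla\varphi(y)$, then $(L+\mu)\langle w,u\rangle\ge\mu L\|u\|^2+\|w\|^2$. Completing the square turns this into $\|w-\frac{L+\mu}2u\|\le\frac{L-\mu}2\|u\|$. The triangle inequality then gives the familiar bound

$$\|u-\eta w\|\le\rho\|u\|,\qquad \rho\triangleq\max\{|1-\eta\mu|,|1-\eta L|\}. \tag{9}$$

**Theorem 3.1** ([14, Theorem 3.3]) *Suppose that (A.1)–(A.2) hold and $0<\eta\le2/L$. Then, for every $k\ge0$, the PG iterates satisfy*

$$F(x_{k+1})-F(x^*)\le\rho^2\big(F(x_k)-F(x^*)\big).$$

**Proof:** By (9), the map $S(y)=y-\eta\nabla F_k(y)$ multiplies distances by at most $\rho$. It does the same to gradient norms, since

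$$\eta\|\nabla F_k(S(y))\|=\|S(y)-S(S(y))\|\le\rho\|y-S(y)\|=\rho\,\eta\|\nabla F_k(y)\|.$$

Let $z$ minimize $F_k$, and let $y(t)$ solve $\dot y=-\nabla F_k(y)$ with $y(0)=x_k$. The solution exists for all $t\ge0$ because $\nabla F_k$ is Lipschitz. It tends to $z$ because strong convexity gives $\frac{d}{dt}\|y-z\|^2\le-2\mu\|y-z\|^2$.

The curve $S(y(t))$ is locally Lipschitz and runs from $x_{k+1}$ to $S(z)=z$, with speed at most $\rho\|\nabla F_k(y(t))\|$ almost everywhere. Integrating $\nabla F_k$ along the two curves yields

$$F_k(x_{k+1})-F_k(z)\le\rho^2\int_0^\infty\|\nabla F_k(y(t))\|^2\,dt=\rho^2\big(F_k(x_k)-F_k(z)\big).$$

Since $\rho\le1$, we conclude by (8) with $q=\rho^2$. □

As noted in [14], this factor is attained with $r=0$ by one of the losses $\frac\mu2\|x\|^2$ and $\frac L2\|x\|^2$.

Our second application is the proximal incremental aggregated gradient (PIAG) method. Let $f=\frac1m\sum_{i=1}^mf_i$, where $\nabla f_i$ is $L_i$-Lipschitz and $L=\frac1m\sum_iL_i$. The individual $f_i$ need not be convex. The method uses gradients that are at most $K$ iterations old:

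$$x_{k+1}=\operatorname{prox}_r^\eta(x_k-\eta g_k),\qquad g_k=\frac1m\sum_{i=1}^m\nabla f_i(x_{\tau_{i,k}}),\qquad \max\{0,k-K\}\le\tau_{i,k}\le k.$$

The complexity $49Q(K+1)\log\big(\frac{F(x_0)-F(x^*)}{\epsilon}\big)$ is stated in [16, Theorem 3.1], which refers elsewhere for the proof; see [17], and [6] for later refinements. Our linearization turns each PIAG step into an inexact gradient step on a smooth function. Two standard devices then suffice: a descent estimate for inexact gradients, as in [10], and a weighted summation over the delays, as in [1].

**Theorem 3.2** *Suppose that (A.1)–(A.2) hold and $0<\eta\le\frac1{2L(K+1)}$. Then, for every $N\ge1$, the PIAG iterates satisfy*

$$F(x_N)-F(x^*)\le(1-\eta\mu)^N\big(F(x_0)-F(x^*)\big).$$

*With the largest such step size, $x_N$ is $\epsilon$-optimal as soon as $N\ge2Q(K+1)\log\big(\frac{F(x_0)-F(x^*)}{\epsilon}\big)$.*

**Proof:** Write $x_{k+1}=x_k+\eta d_k$, where $d_k=-g_k-h_{k+1}$ and $h_{k+1}\in\partial r(x_{k+1})$. Define $F_k$ as in Lemma 2.1, so that again $F_k\le F$ with equality at $x_{k+1}$. Put $v=\nabla F_k(x_k)$ and $e_k=\nabla f(x_k)-g_k=v+d_k$. Using (4), the identity $2\langle v,d_k\rangle=\|e_k\|^2-\|v\|^2-\|d_k\|^2$ and $\eta L\le\frac12$, we obtain in place of (6)

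$$F(x_{k+1})\le F_k(x_k)-\frac\eta2\|v\|^2+\frac\eta2\Big(\|e_k\|^2-\frac12\|d_k\|^2\Big).$$

Inequality (7) is unchanged. With $q=1-\eta\mu$ and $\Delta_k=F(x_k)-F(x^*)$, eliminating $\|v\|^2$ gives

$$\Delta_{k+1}\le q\Delta_k+\frac\eta2\Big(\|e_k\|^2-\frac12\|d_k\|^2\Big). \tag{10}$$

Set $d_j=0$ for $j<0$. The Lipschitz bounds imply $\|e_k\|\le\eta L\sum_{j=k-K}^{k-1}\|d_j\|$, and hence $\|e_k\|^2\le\eta^2L^2K\sum_{j=k-K}^{k-1}\|d_j\|^2$. A given index $j$ occurs in this sum only when $j<k\le j+K$, so

$$\sum_{k=0}^{N-1}q^{-k}\|e_k\|^2\le(\eta LK)^2q^{-K}\sum_{j=0}^{N-1}q^{-j}\|d_j\|^2\le\frac12\sum_{j=0}^{N-1}q^{-j}\|d_j\|^2. \tag{11}$$

The last step uses $\eta LK\le\frac12$ and $q^K\ge1-K\eta\mu\ge\frac12$. Now multiply (10) by $q^{-k-1}$ and sum over $0\le k<N$. By (11), the error terms have a non-positive total, which leaves $q^{-N}\Delta_N\le\Delta_0$. The complexity bound follows from $q\le e^{-\eta\mu}$. □

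The step size used in [16, Theorem 3.1] is $\eta=\frac{16}\mu\big[(1+a)^{s}-1\big]$, with $a=\frac1{48Q}$ and $s=\frac1{K+1}$. Since $\frac{sa}{1+a}\le(1+a)^s-1\le sa$, it lies between $\frac{16}{49L(K+1)}$ and $\frac1{3L(K+1)}$. Theorem 3.2 therefore covers that step size as well, with $49/16$ in place of the constant $49$.
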